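# The Exactness Threshold of Every Pose Graph in Synchronization over the Special Euclidean Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pose-graph SLAM is commonly solved through a semidefinite relaxation, which Rosen, Carlone, Bandeira and Leonard proved to be exact below an unspecified noise threshold. In this paper we determine the worst-case threshold, up to absolute constants, for every graph, choice of weights, trajectory and dimension. We measure noise by the value of the objective at the true poses, and we also admit false loop closures, which are additionally charged their weight. The relaxation is exact at all noise levels up to $\rho^2/64$, and it fails for some data within any budget above $225\rho^2$. Here $\rho$ is an invariant of the noiseless data matrix, given by a max–min formula. The same invariant determines, to within a factor approaching three, the threshold for arbitrary symmetric perturbations of small relative norm. Finally, we bound the best spectral-norm threshold from above and below on every instance by a Sobolev constant. For rotation averaging these two bounds differ by a factor $O(\sqrt{d\log n})$.

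## 1 Introduction

A robot that builds a map must infer its poses from noisy measurements of how some pairs of them are related. The maximum-likelihood formulation of this task is nonconvex, and a local solver can return a wrong map without warning. The SE-Sync algorithm of Rosen, Carlone, Bandeira and Leonard [11, 12] avoids this danger by solving a semidefinite relaxation. Its reliability therefore depends on how much noise the relaxation tolerates.

Formally, let $Q$ and $\tilde Q$ be the noiseless and noisy data matrices of a problem with $n$ poses in $\mathrm{SE}(d)$. The main theorem of [11] (Proposition 1 there) provides some $\beta(Q)>0$ such that, whenever $\|\tilde Q-Q\|_2<\beta(Q)$, the relaxation has a unique solution and this solution yields the maximum-likelihood estimate. It gives no value for $\beta(Q)$. We ask for the true threshold of a given instance.

**Related Work.** Carlone et al. [2] exhibited planar pose graphs with a duality gap, and Tian et al. [14] extended the guarantee of [11] to a relaxation that retains the translations. Cifuentes et al. [3] proved local exactness for general quadratic programs by bounding the Lagrange multipliers.

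Several explicit sufficient conditions are known. For rotation averaging, Eriksson et al. [6] give one in terms of the residuals of a computed solution. McRae and Boumal [10, Corollary 2] prove exactness when $\|\tilde Q-Q\|_2<\lambda/(2\sqrt{5dn})$, where $\lambda$ is the algebraic connectivity. Ding et al. [4] give an a priori bound on the noise matrix for the complex relaxation of planar pose graphs. These conditions do not come with a converse for each instance. Gaussian noise on the complete graph is treated in [1, 9, 15]; we consider worst-case noise.

**Contribution.** We prove matching sufficient and necessary conditions on every pose graph (Theorems 1 and 2), and two-sided bounds on the best constant in the original spectral-norm statement (Theorem 3). The threshold depends on the shape of the trajectory. Section 7 gives pose graphs with the same edges, weights, step lengths and spectral gap whose thresholds differ by a factor of order $n^2$, so no bound in those terms can be optimal on all instances.

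Our multiplier estimate is an affine-invariant version of the argument in [3]. The converse constructs inconsistent measurements from an extremal multiplier, and its continuation step is modeled on Federer's theorem about nearest-point maps [7, Theorem 4.8(6)]. Theorem 3 uses the energy estimate of [1, 5], a discrete form of the maximum principle for harmonic maps [8], and Stampacchia's truncation method [13].

## 2 Problem formulation

Let $G$ be a connected graph on $n\ge2$ poses with true values $(\underline R_i,\underline t_i)\in \mathrm{SE}(d)$, where $d\ge2$. Each oriented edge $e=(i,j)$ has weights $\kappa_e>0$ and $\tau_e\ge0$, and carries a measurement $(\tilde R_e,\tilde t_e)\in\mathrm{SE}(d)$. The case $\tau\equiv0$ is rotation averaging.

A data set may also contain finitely many *false closures* $c=(u,v)$. Each is an arbitrary relative rotation $\tilde R_c\in\mathrm{SO}(d)$ between two arbitrary poses, with a weight $\omega_c\ge0$.

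**Problem 1 (Pose estimation).** Minimize over $\mathrm{SE}(d)^n$
$$\sum_e \Big(\kappa_e\|R_j-R_i\tilde R_e\|_F^2+\tau_e|t_j-t_i-R_i\tilde t_e|^2\Big)+\sum_c\omega_c\|R_v-R_u\tilde R_c\|_F^2 .$$

Without false closures, this is the maximum-likelihood problem of [11]. We pass to the frame of the true poses by setting
$$X_i=\underline R_iR_i^{\mathsf T},\qquad O_e=\underline R_i\tilde R_e\underline R_j^{\mathsf T},\qquad p_e=\underline t_j-\underline t_i,\qquad \tilde p_e=\underline R_i\tilde t_e,$$
and we define $O_c$ like $O_e$. Stack the $X_i$ into $X\in\mathbb R^{dn\times d}$. The truth is then the stack $E$ of $n$ identity matrices. For $y=(y_1,\dots,y_n)\in\mathbb R^{dn}$, define
$$y^{\mathsf T}\tilde Qy=\sum_e\kappa_e|y_j-O_e^{\mathsf T}y_i|^2+\min_{s\in\mathbb R^n}\sum_e\tau_e(s_j-s_i-\tilde p_e^{\mathsf T}y_i)^2+\sum_c\omega_c|y_v-O_c^{\mathsf T}y_u|^2. \tag{1}$$
Eliminating the translations and then relaxing gives the following two problems, with $H=\tilde Q$.

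**Problem 2 (Simplified estimation).** Minimize $\operatorname{tr}(X^{\mathsf T}HX)$ over $X\in\mathrm{SO}(d)^n$.

**Problem 3 (Semidefinite relaxation).** Minimize $\operatorname{tr}(HZ)$ over $Z\succeq0$ with diagonal blocks $Z_{ii}=I_d$.

We call a symmetric matrix $H$ *exact* if Problem 3 has a unique solution and that solution is $XX^{\mathsf T}$ with $X\in\mathrm{SO}(d)^n$. This is the conclusion of [11, Proposition 1]. Our change of frame is a block-diagonal orthogonal similarity, so it affects neither exactness nor spectral norms.

The noiseless matrix is $Q=L\otimes I_d+P$, where $L$ is the Laplacian with weights $\kappa_e$ and $P\succeq0$ is the translational term. Its kernel is the range of $E$. We write $\lambda$ for its least positive eigenvalue.

The *noise level* of a data set is
$$\chi=\sum_e\Big(\kappa_e\|O_e-I\|_F^2+\tau_e|\tilde p_e-p_e|^2\Big)+\sum_c\omega_c\big(1+\|O_c-I\|_F^2\big).$$
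This is the objective of Problem 1 at the true poses, plus the total weight of the false closures. We study three thresholds:

- $\chi^*$ is the largest number such that $\tilde Q$ is exact for all data sets with $\chi<\chi^*$.
- $\chi^\circ\ge\chi^*$ is the same threshold for data sets without false closures.
- $\beta^*$ is the largest number such that every symmetric $H$ with $\|H-Q\|_2<\beta^*$ is exact.

## 3 Characterizing the exactness threshold

In this section we define the invariants that govern these thresholds and state our results. Let $\mathcal V=\{y\in\mathbb R^{dn}:y_1=0\}$, and let $\mathcal V^d$ be the space of $dn\times d$ matrices with columns in $\mathcal V$. If $H$ is positive definite on $\mathcal V$, as $Q$ is, put $\|W\|_H^2=\operatorname{tr}(W^{\mathsf T}HW)$. For $F\in\mathbb R^{dn\times d}$ and symmetric $M$, put
$$\|F\|_H^*=\max_{W\in\mathcal V^d,\ \|W\|_H=1}\langle F,W\rangle,\qquad [M]_H=\max_{y\in\mathcal V,\ \|y\|_H=1}|y^{\mathsf T}My| .$$

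A *multiplier* is a symmetric block-diagonal matrix $\Lambda=\operatorname{Diag}(\Lambda_1,\dots,\Lambda_n)$. Our main invariant is
$$\rho(H)=\min\{\|\Lambda E\|_H^*:\ \Lambda\text{ a multiplier},\ [\Lambda]_H=1\},\qquad \rho=\rho(Q).$$
The minimum is attained and positive, since both expressions are norms of $(\Lambda_2,\dots,\Lambda_n)$. In mechanical terms, $\rho^2$ is the energy of the cheapest load that buckles the noiseless pose graph.

There is also a primal formula. Let $y\odot y$ be the stack of the matrices $y_iy_i^{\mathsf T}$, so that $y^{\mathsf T}\Lambda y=\langle\Lambda E,y\odot y\rangle$. The functionals $\langle\Lambda E,\cdot\rangle$ on $\mathcal V^d$ are exactly those vanishing on all stacks $\Theta\in\mathcal V^d$ of skew-symmetric blocks. By duality,
$$\frac1\rho=\max_{y\in\mathcal V,\ \|y\|_Q=1}\ \min_{\Theta}\ \|y\odot y-\Theta\|_Q. \tag{2}$$

Let $r$ be the maximum of $|y_u|^2$ over all poses $u$ and all $y\in\mathcal V$ with $\|y\|_Q=1$. For rotation averaging, $r$ is the largest effective resistance from pose 1. We have
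$$r\le\rho^{-2}\le4r+nr^2\|P\|_2. \tag{3}$$
For the first inequality, let $u,y$ attain $r$, and take the multiplier whose only nonzero block is $\Lambda_u=y_uy_u^{\mathsf T}/r^2$. It has $[\Lambda]_Q=1$ and $\|\Lambda E\|_Q^*\le r^{-1/2}$. For the second, take $\Theta=0$ in (2) and use $\|y_iy_i^{\mathsf T}-y_jy_j^{\mathsf T}\|_F\le(|y_i|+|y_j|)|y_i-y_j|$.

**Theorem 1 (The threshold for noisy measurements).** *For every pose graph:*

*(i) $\tilde Q$ is exact for every data set with $\chi\le\rho^2/64$.*

*(ii) $\chi^*\le225\rho^2$.*

*(iii) If $\rho^2\le1/(25r)$ and $\rho^2<\min_e\kappa_e/8$, then $\chi^\circ\le32\rho^2$.*

Thus $\sqrt{\chi^*}$ always lies between $\rho/8$ and $15\rho$. Under the hypotheses of (iii), measurement noise alone attains this order. False closures cannot be omitted from (ii) in general: on a tree all measurements are consistent, so $\chi^\circ=\infty$.

The next result replaces the spectral-norm hypothesis of [11] by one that adapts to $Q$.

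**Theorem 2 (The threshold for arbitrary perturbations).** *For every pose graph:*

*(i) If $\Delta$ is symmetric, $[\Delta]_Q\le\delta<1$ and*
$$\|\Delta E\|_Q^*<\frac{(1-\delta)^{3/2}}{(1+\delta)^{1/2}}\cdot\frac\rho3,$$
*then $Q+\Delta$ is exact.*

*(ii) For every $\delta>0$ and $g>\rho$, some symmetric $\Delta$ with $[\Delta]_Q\le\delta$ and $\|\Delta E\|_Q^*\le g$ makes $Q+\Delta$ inexact.*

Finally we return to the spectral norm. Put $\|y\|_4^4=\sum_i|y_i|^4$ and
$$\gamma=\min_{y\neq0,\ E^{\mathsf T}y=0}\frac{y^{\mathsf T}Qy}{\|y\|_4^2},$$
so that $\lambda\le\gamma\le\sqrt n\,\lambda$. Let $\mu$ be the largest constant such that
$$\operatorname{tr}(X^{\mathsf T}QX)\ge\mu\min_{U\in\mathrm O(d)}\|X-EU\|_F^2\qquad\text{for all }X\in\mathrm{SO}(d)^n.$$
If $x_k\in[0,1]$ are the singular values of the mean block $\bar X$, the left side is at least $\lambda n\sum(1-x_k^2)$, and the minimum equals $2n\sum(1-x_k)$. Hence $\mu\ge\lambda/2$. Set $\alpha=1+2\sqrt{\|P\|_2/\mu}$.

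**Theorem 3 (The spectral-norm threshold).** *For every pose graph,*
$$\max\left\{\frac{\rho\sqrt\lambda}{9\sqrt{dn}},\ \frac{\gamma}{13\,\alpha\sqrt{dn\ln(en)}}\right\}\le\beta^*\le\frac{2\gamma}{\sqrt n}.$$

For rotation averaging $\alpha=1$, so this determines $\beta^*$ on every weighted graph to within a factor $26\sqrt{d\ln(en)}$.

## 4 Certifying exactness

In this section we prove the sufficient conditions that involve $\rho$. A point $X\in\mathrm{SO}(d)^n$ is critical for Problem 2 if and only if $HX=\Lambda X$ for a multiplier $\Lambda$, which is then unique. We call $S=H-\Lambda$ its *certificate*. The following facts are standard [1, 12].

**Lemma 1.** *Let $X$ be critical, with certificate $S$.*

*(a) If $S$ is positive definite on a subspace of codimension $d$, then $H$ is exact, with solution $XX^{\mathsf T}$.*

*(b) If $XX^{\mathsf T}$ solves Problem 3, then $S\succeq0$.*

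*Proof.* (a) Since $SX=0$, the subspace is complementary to the range of $X$. So $S\succeq0$, with kernel equal to that range. Every feasible $Z$ has $\operatorname{tr}(HZ)=\operatorname{tr}(SZ)+\operatorname{tr}\Lambda\ge\operatorname{tr}\Lambda$. Equality holds exactly when $Z=XCX^{\mathsf T}$ for some $C$, and $Z_{11}=I$ forces $C=I$.

(b) The point $Z=I$ is strictly feasible, so some multiplier $\Lambda'$ satisfies $H-\Lambda'\succeq0$ and $(H-\Lambda')X=0$. Uniqueness gives $\Lambda'=\Lambda$. ∎

### 4.1 Bounding the multiplier

**Lemma 2.** *If $H$ is positive definite on $\mathcal V$ and $g:=\|HE\|_H^*<\rho(H)/3$, then $H$ is exact.*

*Proof.* Let $X$ minimize Problem 2, normalized so that $X_1=I$, and put $W=X-E\in\mathcal V^d$. Let $W_0\in\mathcal V^d$ represent the functional $\langle HE,\cdot\rangle$ in the inner product of $H$, so that $\|W_0\|_H=g$. Comparing $X$ with $E$ gives
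$$0\ge\operatorname{tr}(X^{\mathsf T}HX)-\operatorname{tr}(E^{\mathsf T}HE)=\|W+W_0\|_H^2-g^2.$$
Hence $\|HX\|_H^*=\|W+W_0\|_H\le g$ and $\|W\|_H\le2g$.

The multiplier of $X$ satisfies $\Lambda E=HX-\Lambda W$. Therefore
$$\rho(H)[\Lambda]_H\le\|\Lambda E\|_H^*\le g+2g[\Lambda]_H .$$
It follows that $[\Lambda]_H\le g/(\rho(H)-2g)<1$. The certificate is thus positive definite on $\mathcal V$, and Lemma 1(a) applies. ∎

We will also use a direct consequence of the definitions. If $c_1\|y\|_Q\le\|y\|_H\le c_2\|y\|_Q$ on $\mathcal V$, then
$$\rho(H)\ge c_1^2\rho/c_2. \tag{4}$$

### 4.2 Applying the bound

*Proof of Theorem 1(i).* The middle term of (1) is the squared norm of an orthog onal projection of $(\sqrt{\tau_e}\,\tilde p_e^{\mathsf T}y_i)_e$, and the projector depends only on $G$ and $\tau$. So $\tilde Q=\tilde K^{\mathsf T}\tilde K$, where $\tilde Ky$ lists the vectors $\sqrt{\kappa_e}(y_j-O_e^{\mathsf T}y_i)$, this projected vector, and the vectors $\sqrt{\omega_c}(y_v-O_c^{\mathsf T}y_u)$. Let $K$ be the noiseless version, with zeros in the last group. By (3), every $y\in\mathcal V$ satisfies
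$$|(\tilde K-K)y|^2\le4\chi\max_i|y_i|^2\le4\chi r\|y\|_Q^2\le\tfrac1{16}\|y\|_Q^2 .$$
Thus (4) holds with $c_1=3/4$ and $c_2=5/4$, giving $\rho(\tilde Q)\ge9\rho/20$. Also $\|\tilde QE\|_{\tilde Q}^*\le\|\tilde KE\|_F\le\sqrt\chi\le\rho/8$. Since $1/8<3/20$, Lemma 2 applies. ∎

*Proof of Theorem 2(i).* For $H=Q+\Delta$, use (4) with $c_1^2=1-\delta$ and $c_2^2=1+\delta$. Since $\|HE\|_H^*\le\|\Delta E\|_Q^*/c_1$, Lemma 2 applies. ∎

*Proof of the first lower bound in Theorem 3.* Suppose that $\|\Delta\|_2\le\rho\sqrt\lambda/(9\sqrt{dn})$. Replace $\Delta$ by $\Delta'=\Delta-I_n\otimes(E^{\mathsf T}\Delta E/n)$, which changes the objective of Problem 3 by a constant. Then $\|\Delta'\|_2\le2\|\Delta\|_2$ and $\Delta'E=\Pi\Delta E$, where $\Pi=I-EE^{\mathsf T}/n$. Hence
$$\|\Delta'E\|_Q^*\le\|\Delta E\|_F/\sqrt\lambda\le\rho/9.$$

Next, subtracting its first block from every block of a unit $\lambda$-eigenvector shows that $r\ge1/(n\lambda)$. So $\rho^2\le n\lambda$. Now let $y\in\mathcal V$ have $\|y\|_Q=1$, and write $y=\Pi y+Ez$, where $|z|\le\sqrt r\le1/\rho$. Since $E^{\mathsf T}\Delta'E=0$,
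$$|y^{\mathsf T}\Delta'y|\le\frac{2\|\Delta\|_2}{\lambda}+2|z|\,\|\Delta'E\|_Q^*\le\frac{2}{9\sqrt2}+\frac29<\frac25 .$$
Theorem 2(i) with $\delta=2/5$ admits $\|\Delta'E\|_Q^*\le0.13\rho$, which completes the proof. ∎

## 5 Constructing inexact instances

A critical point whose certificate fails does not by itself prove inexactness, because another point might solve the relaxation. In this section we give two ways around this difficulty, and then construct the required data sets.

### 5.1 Degenerate certificates

**Lemma 3.** *Let $H=S+\Lambda$, where $\Lambda$ is a multiplier, $S\succeq0$, $SE=0$ and $\dim\ker S>d$. Then $H$ is a limit of inexact matrices.*

*Proof.* Take $y\in\ker S$ outside the range of $E$. For $\eta>0$, let $Y_\eta\in\mathbb R^{dn\times(d+1)}$ have blocks
$$(I+\eta^2y_iy_i^{\mathsf T})^{-1/2}\,[\,I,\ \eta y_i\,].$$
These have orthonormal rows, so $Y_\eta Y_\eta^{\mathsf T}$ is feasible. After its last column is divided by $\eta$, the matrix $Y_\eta$ tends to $[E,y]$ as $\eta\to0$, and this limit has rank $d+1$.

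Let $\Pi_\eta$ project onto the orthogonal complement of the range of $Y_\eta$. Then $H_\eta=\Pi_\eta S\Pi_\eta+\Lambda$ tends to $H$. For $H_\eta$, the matrix $Y_\eta Y_\eta^{\mathsf T}$ attains the lower bound $\operatorname{tr}\Lambda$ in Problem 3, and it has rank $d+1$ for small $\eta$. ∎

For the rest of this section, fix a multiplier $\Lambda^0$ attaining $\rho$. Changing its sign if necessary, we may fix $y^0\in\mathcal V$ with
$$\|y^0\|_Q=1,\qquad (y^0)^{\mathsf T}\Lambda^0y^0=1.$$

*Proof of Theorem 2(ii).* Let $\Delta$ have blocks $\Delta_{k1}=\Delta_{1k}=\Lambda^0_k$ for $k\ge2$, and zeros elsewhere. Then $[\Delta]_Q=0$ and $\|\Delta E\|_Q^*=\rho$. The point $E$ is critical for $Q+\Delta$. On $\mathcal V$ its certificate has the quadratic form of $Q-\Lambda^0$, which is nonnegative and vanishes at $y^0$. Lemma 3 now supplies an arbitrarily close inexact matrix. ∎

### 5.2 Following a critical point

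The perturbations in Lemma 3 need not come from measurements. The next lemma stays within the measurement model.

For skew-symmetric $A$ with $\|A\|_2\le1$, put
$$J(A)=(I+A^2)^{1/2}+A\in\mathrm{SO}(d).$$
The real normal form of $A$ shows that $\|J(A)-I\|_F^2\le2\|A\|_F^2$ and $\|A\|_2^2\le\|A\|_F^2/2$. Every rotation $O$ with positive definite symmetric part equals $J(\operatorname{skew}O)$.

**Lemma 4.** *Let a data set depend continuously on $\sigma\in[0,\sigma_1]$, with $\tilde Q(0)=Q$. Suppose that for every $\sigma$:*

- *the noise level is at most $\chi_0$;*
- *$E$ is critical;*
- *$\operatorname{sym}O_e\succ0$ for every edge $e$ of $G$.*

*If the certificate of $E$ at $\sigma_1$ is not positive semidefinite, then $\chi^*\le\chi_0$. If the path uses no false closures, then also $\chi^\circ\le\chi_0$.*

*Proof.* Suppose that $\chi_0$ lies strictly below the relevant threshold. Extend the path to all $\sigma\in\mathbb R$ by making it constant beyond each endpoint.

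Fix a spanning tree of $G$. For $U=(U_e)\in\mathrm{SO}(d)^{n-1}$, replace $O_e(\sigma)$ by $O_e(\sigma)U_e$ on each tree edge. For $U$ near the identity, uniformly in $\sigma$, these data sets are exact. Problem 2 therefore has a unique minimizer $X(\sigma,U)$ with $X_1=I$. By compactness, it depends continuously on $(\sigma,U)$.

The set $\mathcal T=\{\sigma:X(\sigma,I)=E\}$ is closed and contains $0$. We show that it is open.

For a tree edge put $\Gamma_e=X_i^{\mathsf T}O_e(\sigma)U_eX_j$. Along $X_k\mapsto X_k\exp(h\Theta_k)$, with $\Theta_k$ skew-symmetric, the cost of this edge has derivative
$$2\kappa_e\langle\operatorname{skew}\Gamma_e,\ \Theta_j-\Theta_i\rangle$$
at $h=0$. The differences $\Theta_j-\Theta_i$ can be prescribed freely on the tree, and no other term of the objective depends on $U$. So if $X$ is critical for both $(\sigma,U)$ and $(\sigma,U')$, the two values of each $\operatorname{skew}\Gamma_e$ agree. If both values of each $\Gamma_e$ have positive definite symmetric part, it follows that $U=U'$.

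Let $\sigma_0\in\mathcal T$. On a small open neighborhood of $(\sigma_0,I)$, the matrices $\Gamma_e$ at $X(\sigma,U)$ have positive definite symmetric parts. On that neighborhood, the map
$$(\sigma,U)\mapsto(\sigma,X(\sigma,U))$$
is therefore a continuous injection between manifolds of the same dimension. By Brouwer's invariance of domain, its image is open. For $\sigma$ near $\sigma_0$ we thus have $E=X(\sigma,U)$ for some $(\sigma,U)$ in the neighborhood. But $E$ is also critical for $(\sigma,I)$, so $U=I$.

Hence $\mathcal T=\mathbb R$, and $EE^{\mathsf T}$ solves Problem 3 at $\sigma_1$. This contradicts Lemma 1(b). ∎

### 5.3 Realizing the extremal multiplier

*Proof of Theorem 1(ii) and (iii).*

**A single false closure.** Let $u,y$ attain $r$, and let $\Pi_2$ project onto a plane in $\mathbb R^d$ containing $y_u$. Keep all measurements noiseless, and add the closure $(1,u)$ with $O_c=I-2\Pi_2$ and weight $\sigma$. The noise level is $9\sigma$. The point $E$ is critical, with $\Lambda_1=\Lambda_u=2\sigma\Pi_2$, and its certificate satisfies $y^{\mathsf T}Sy=1-\sigma r$. Lemma 4 gives $\chi^*\le9/r$.

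This proves (ii) when $\rho^2r>1/25$. We assume from now on that $\rho\sqrt r\le1/5$.

**The edge loads.** Let $\Psi\in\mathcal V^d$ solve $(Q\Psi)_k=\Lambda_k^0$ for $k\ge2$, so that $\|\Psi\|_Q=\rho$. For $e=(i,j)$ write
$$\Psi_j-\Psi_i=A_e+B_e,\qquad \xi_e=z_j-z_i-\Psi_i^{\mathsf T}p_e .$$
Here $A_e$ is skew-symmetric, $B_e$ is symmetric, and the vectors $z_k\in\mathbb R^d$ minimize $\sum\tau_e|\xi_e|^2$. By this minimality, the flow $\tau_e\xi_e$ has zero divergence. Moreover,
$$\sum_e\Big(\kappa_e(\|A_e\|_F^2+\|B_e\|_F^2)+\tau_e|\xi_e|^2\Big)=\rho^2, \tag{5}$$
$$\Lambda_k^0=\sum_{e\text{ into }k}\kappa_e(A_e+B_e)-\sum_{e\text{ out of }k}\big(\kappa_e(A_e+B_e)+\tau_ep_e\xi_e^{\mathsf T}\big)\qquad(k\ge2). \tag{6}$$

**The data.** For $\sigma\in[0,4]$, set $\tilde p_e=p_e-\sigma\xi_e$, and choose the rotations as follows.

- If $\|A_e\|_2<1/4$, set $O_e=J(\sigma A_e)$. This contributes at most $32\kappa_e\|A_e\|_F^2$ to $\chi$.
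- Otherwise keep $O_e=I$, and add a false closure $(i,j)$ with rotation $J(A_e/\|A_e\|_2)$ and weight $\sigma\kappa_e\|A_e\|_2$. This contributes at most $\frac52\sigma\kappa_e\|A_e\|_F^2/\|A_e\|_2\le40\kappa_e\|A_e\|_F^2$.

The translations contribute at most $16\tau_e|\xi_e|^2$ each, so $\chi\le40\rho^2$ by (5). If $\rho^2<\min_e\kappa_e/8$, then $\|A_e\|_2^2\le\rho^2/(2\kappa_e)<1/16$ on every edge. In that case no false closure is used, and $\chi\le32\rho^2$. In all cases $\operatorname{sym}O_e\succ0$ on the edges of $G$.

**The truth is critical.** Let $k_e$ be the total weight of the one or two rotation measurements placed on $e$. Their weighted sum is $C_e+\sigma\kappa_eA_e$, where $C_e$ is symmetric and
$$C_e\preceq k_eI\preceq\kappa_e(1+\sigma\|A_e\|_2)I.$$
Since $\tau_e\xi_e$ has zero divergence, the true translations remain optimal at $X=E$. The translation measurement on $e$ therefore contributes $-\sigma\tau_e\tilde p_e\xi_e^{\mathsf T}$ to block $i$ of $\tilde QE$. Using (6), we obtain for $k\ge2$
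$$(\tilde QE)_k=\sum_{e\ni k}(k_eI-C_e)+\sigma\Lambda_k^0-\sigma\sum_{e\text{ into }k}\kappa_eB_e+\sum_{e\text{ out of }k}\big(\sigma\kappa_eB_e+\sigma^2\tau_e\xi_e\xi_e^{\mathsf T}\big). \tag{7}$$
These blocks are symmetric. So is the first block, because all the blocks sum to $E^{\mathsf T}\tilde QE$. Thus $E$ is critical, and (7) gives its multiplier.

**The certificate fails.** Take $y=y^0$. Put $\eta_e=y_j-y_i$ and $b_e=s_j-s_i-p_e^{\mathsf T}y_i$, where $s$ is optimal in the noiseless form (1). Then
$$\sum_e(\kappa_e|\eta_e|^2+\tau_eb_e^2)=1,\qquad |y_i|\le\sqrt r,\qquad |\eta_e|\le2\sqrt r.$$
Use the same $s$ in the noisy form (1), and subtract the form of the multiplier (7). The terms in $\sigma^2\xi_e\xi_e^{\mathsf T}$ cancel, leaving
$$\begin{aligned}
y^{\mathsf T}Sy&\le\sum_e(\eta_e^{\mathsf T}C_e\eta_e+\tau_eb_e^2)-\sigma+\sigma\sum_e\Big(\kappa_e\eta_e^{\mathsf T}B_e(y_i+y_j)-2\kappa_ey_i^{\mathsf T}A_e\eta_e+2\tau_eb_e\,\xi_e^{\mathsf T}y_i\Big)\\
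&\le1-\sigma+2\sigma\sqrt r\sum_e\Big(\kappa_e(2\|A_e\|_2+\|B_e\|_2)|\eta_e|+\tau_e|\xi_e||b_e|\Big).
\end{aligned}$$
Now $(2\|A_e\|_2+\|B_e\|_2)^2\le3(\|A_e\|_F^2+\|B_e\|_F^2)$. By Cauchy–Schwarz and (5), the last sum is at most $\sqrt3\rho$. At $\sigma=4$ this gives
$$y^{\mathsf T}Sy\le-3+8\sqrt3/5<0.$$
Lemma 4 proves both (ii) and (iii). ∎

## 6 Bounding the spectral-norm threshold

In this section we complete the proof of Theorem 3.

### 6.1 The upper bound

Let $y$ attain $\gamma$, with $\|y\|_4=1$, and put $\Lambda_i=\gamma y_iy_i^{\mathsf T}$. Then $y^{\mathsf T}(Q-\Lambda)y=0$ and $\|\Lambda E\|_F=\gamma$. Recall that $\Pi=I-EE^{\mathsf T}/n$. There is a least $\sigma\in(0,1]$ at which $S=\Pi(Q-\sigma\Lambda)\Pi$ is singular on the range of $\Pi$.

At this value $H=S+\sigma\Lambda$ satisfies the hypotheses of Lemma 3, and
$$\|H-Q\|_2=\sigma\|\Lambda-\Pi\Lambda\Pi\|_2\le2\|\Lambda E\|_2/\sqrt n\le2\gamma/\sqrt n.\qquad∎$$

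### 6.2 The second lower bound

Put $a=\sqrt{dn}\,\|\Delta\|_2$, and assume that
$$\varepsilon:=\alpha a\sqrt{\ln(en)}/\gamma\le1/13.$$
Call $X$ *centered* if its mean block $\bar X$ is symmetric positive semidefinite. In that case $U=I$ minimizes $\|X-EU\|_F$ over $\mathrm O(d)$. Write $W=X-E$ and $w_i=\|W_i\|_F$.

**Lemma 5.** *If $X$ is a centered minimizer of Problem 2 for $Q+\Delta$ with $\|w\|_\infty\le1$, then $\|w\|_\infty\le12\varepsilon$ and $Q+\Delta$ is exact.*

*Proof.* **Energy.** Comparison with $E$ gives
$$\mu\|W\|_F^2\le\operatorname{tr}(X^{\mathsf T}QX)\le-\langle\Delta(E+X),W\rangle\le2a\|W\|_F.$$
Put $F=(P+\Delta)X$ and $f_i=\|F_i\|_F$. Since $\|PX\|_F^2\le\|P\|_2\operatorname{tr}(X^{\mathsf T}QX)$, we obtain
$$\|W\|_F\le2a/\mu,\qquad\operatorname{tr}(X^{\mathsf T}QX)\le4a^2/\mu,\qquad\|f\|_2\le\alpha a .$$
Apply the definition of $\gamma$ to each column of $\Pi W$, and bound the mean of $W$ separately. Using $\gamma/\sqrt n\le\lambda\le2\mu$, this gives
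$$\|w\|_4^2\le\frac2\gamma\operatorname{tr}(X^{\mathsf T}QX)+\frac2{\sqrt n}\|W\|_F^2\le\frac{24a^2}{\mu\gamma}. \tag{8}$$

**A pointwise inequality.** Write $LX$ for $(L\otimes I_d)X$, and set
$$D_i=\operatorname{sym}\big((LX)_iX_i^{\mathsf T}\big)=\tfrac12\sum_{j\sim i}\kappa_{ij}(X_i-X_j)(X_i-X_j)^{\mathsf T},\qquad h_i=\operatorname{tr}D_i .$$
The nonzero eigenvalues of each summand have even multiplicity, because $X_iX_j^{\mathsf T}$ is a rotation. Hence $\|D_i\|_2\le h_i/2$, and the multiplier of $X$ satisfies
$$\Lambda_i=D_i+\operatorname{sym}(F_iX_i^{\mathsf T})\preceq(h_i/2+f_i)I. \tag{9}$$

Pair the equation $(LX)_i+F_i=\Lambda_iX_i$ with
$$V_i=\operatorname{skew}(W_iX_i^{\mathsf T})X_i=W_i-\tfrac12W_iW_i^{\mathsf T}X_i.$$
The right side contributes zero, and $\|V_i\|_F\le w_i$. Writing $w^2$ for the entrywise square, we also have
$$\langle(LX)_i,V_i\rangle=\tfrac12(Lw^2)_i+h_i-\tfrac12\langle D_i,W_iW_i^{\mathsf T}\rangle .$$
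Since $w_i\le1$, it follows that
$$\tfrac12(Lw^2)_i+\tfrac34h_i\le f_iw_i. \tag{10}$$

**The uniform bound.** Let $\nu=\|P\|_2+\gamma/\sqrt n$, so that $\nu\le2\mu\alpha^2$. Split $\phi\in\mathbb R^n$ into its mean and its mean-zero part, and apply the definition of $\gamma$ to the latter in one coordinate direction. This gives
$$\gamma\|\phi\|_4^2\le2\phi^{\mathsf T}(L+\nu I)\phi.$$

Choose $u$ with $w_u=\|w\|_\infty$, and let $g$ be column $u$ of the entrywise nonnegative matrix $(L+\nu I)^{-1}$. Let $s$ be the $k$th largest entry of $g$, and put $\phi=\min(g,s)$. Then
$$\gamma\sqrt k\,s^2\le2\phi^{\mathsf T}(L+\nu I)\phi\le2\phi^{\mathsf T}(L+\nu I)g=2\phi_u\le2s.$$
Thus $s\le2/(\gamma\sqrt k)$, and so $\|g\|_2\le2\sqrt{\ln(en)}/\gamma$.

Multiply (10) by $2g_i$ and sum over $i$. With (8), this yields
$$w_u^2\le2w_u\|g\|_2\|f\|_2+\nu\|g\|_2\|w\|_4^2\le4\varepsilon w_u+96\varepsilon^2.$$
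Hence $w_u\le12\varepsilon$.

**The certificate.** For any positive vector $\psi$, the ground-state inequality
$$\sum_i\frac{(L\psi)_i}{\psi_i}|y_i|^2\le y^{\mathsf T}(L\otimes I_d)y$$
follows edge by edge from $2y_i^{\mathsf T}y_j\le(\psi_j/\psi_i)|y_i|^2+(\psi_i/\psi_j)|y_j|^2$. Take $\psi_i=1-w_i^2/2\in[\frac12,1]$. By (10), $(L\psi)_i/\psi_i\ge\frac34h_i-2f_i$. Combining this with (9), we find for $E^{\mathsf T}y=0$ that
$$y^{\mathsf T}\Lambda y\le\tfrac23y^{\mathsf T}Qy+\tfrac73\|f\|_2\|y\|_4^2\le\big(\tfrac23+\tfrac73\varepsilon\big)y^{\mathsf T}Qy.$$
Also $|y^{\mathsf T}\Delta y|\le\sqrt n\|\Delta\|_2\|y\|_4^2\le\varepsilon\,y^{\mathsf T}Qy$. Since $\frac23+\frac{10}3\varepsilon<1$, Lemma 1(a) applies. ∎

It remains to show that such a minimizer exists. Let $\mathcal T$ be the set of $\sigma\in[0,1]$ for which $Q+\sigma\Delta$ has a centered minimizer with $\|w\|_\infty\le1$. It contains $0$, and it is closed by compactness.

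Let $\sigma\in\mathcal T$, with minimizer $X$. By Lemma 5, $X$ is unique up to a common right rotation, and $\|w\|_\infty<1$. In particular $\bar X\succ0$. As $\sigma'\to\sigma$, suitably rotated minimizers at $\sigma'$ converge to $X$. The orthogonal polar factors of their mean blocks tend to $I$, so they still converge to $X$ after centering. Hence $\mathcal T$ is open in $[0,1]$. Therefore $1\in\mathcal T$, and Lemma 5 completes the proof of Theorem 3. ∎

## 7 Examples

In this section $\asymp$ and $\lesssim$ hide absolute constants.

### 7.1 Rotation averaging

When $P=0$, inequality (3) and Theorem 1 give $\chi^*\asymp1/r$. On every weighted graph, the threshold is therefore the reciprocal of the effective-resistance diameter, up to constants.

Theorem 3 gives $\beta^*\ge\frac1{18}\sqrt{\lambda/(rdn)}$. Since $r\le2/\lambda$, this recovers the bound of [10] up to a numerical constant. On a unit-weight cycle with $d$ fixed, it raises that bound from order $n^{-5/2}$ to order $n^{-2}$, which matches the upper bound $2\gamma/\sqrt n\le2\lambda$.

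### 7.2 Dependence on the trajectory

Let $d=2$ and $n=4m\ge12$, and let $G$ be a cycle with $\kappa_e=\tau_e=1$. For $\theta\in[0,\pi/4]$, let the robot trace a rhombus by taking $m$ unit steps in each of the directions
$$(\cos\theta,\sin\theta),\quad(\cos\theta,-\sin\theta),\quad(-\cos\theta,-\sin\theta),\quad(-\cos\theta,\sin\theta).$$
If $p_k$ is the step from pose $k$, then $y^{\mathsf T}Py=\frac1n(\sum_kp_k^{\mathsf T}y_k)^2$. This matrix has rank one and norm one, so $\lambda=\lambda_2(L)$ for every $\theta$.

**Proposition 1.** *For these pose graphs, $\chi^*\asymp n^{-3}+\theta^2/n$. The same holds for $\chi^\circ$ when $1/n$ and $\theta$ are below an absolute constant.*

*Proof.* We evaluate (2). Write $\Theta_k=\vartheta_kN$, where $N$ is the quarter-turn, and note that $r\le n$.

Suppose that $y\in\mathcal V$ and $\|y\|_Q=1$. The Laplacian part of $\|y\odot y\|_Q^2$ is at most $4n$, and $z=\sum_ky_ky_k^{\mathsf T}p_k$ has norm at most $n^2$. Taking $\Theta=0$ gives $\rho^{-2}\lesssim n^3$. If $\theta>0$, we can instead cancel $z$ by choosing $\vartheta$ as a combination of tent functions on the first two sides, with heights $O(|z|/(n\theta))$. Its Laplacian energy is $O(n/\theta^2)$. Thus $\rho^{-2}\lesssim\min(n^3,n/\theta^2)$.

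Conversely, take $y_k=(\sin(2\pi(k-1)/m),0)$ on the first side and $y_k=0$ elsewhere. Then $Py=0$ and $\|y\|_Q^2\lesssim1/n$. For any $\vartheta$ with $\vartheta_1=0$, put $b^2=\vartheta^{\mathsf T}L\vartheta$, so that $|\vartheta_k|\le\sqrt n\,b$. The first entry of $\sum_kp_k^{\mathsf T}(y_ky_k^{\mathsf T}-\Theta_k)$ is at least $\frac m2\cos\theta-n^{3/2}\theta b$. Hence
$$\|y\odot y-\Theta\|_Q^2\ge b^2+\frac1n\Big(\frac m2\cos\theta-n^{3/2}\theta b\Big)_+^2\gtrsim\min\Big(n,\frac1{n\theta^2}\Big).$$
Dividing by $\|y\|_Q^4$ gives the matching lower bound on $\rho^{-2}$.

So $\rho^2\asymp n^{-3}+\theta^2/n$ and $\rho^2r\lesssim n^{-2}+\theta^2$. Both claims now follow from Theorem 1. ∎

## 8 Conclusion

We have shown that one invariant of the noiseless data matrix determines, up to absolute constants, how much measurement noise and false loop closure the relaxation of any pose graph can withstand. It also gives the threshold for general perturbations of small relative norm.

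Three questions remain open. Without false closures, we have determined the threshold only under the hypotheses of Theorem 1(iii); elsewhere we prove only the lower bound. In the spectral norm, our bounds leave a factor $O(\alpha\sqrt{d\log n})$, which can be large when the translation weights are large. Finally, although (3) bounds $\rho$ by computable quantities, we give no efficient algorithm that approximates it within a constant factor on all pose graphs.

## References

1. A. S. Bandeira, N. Boumal, A. Singer. Tightness of the maximum likelihood semidefinite relaxation for angular synchronization. *Math. Program.* 163, 2017.
2. L. Carlone, G. C. Calafiore, C. Tommolillo, F. Dellaert. Planar pose graph optimization: duality, optimal solutions, and verification. *IEEE Trans. Robot.* 32, 2016.
3. D. Cifuentes, S. Agarwal, P. A. Parrilo, R. R. Thomas. On the local stability of semidefinite relaxations. arXiv:1710.04287.
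4. S. Ding, R. Chen, M. Cao, Z. Yang. Global optimality of pose graph optimization. arXiv:2610.14655.
5. K. J. Doherty, D. M. Rosen, J. J. Leonard. Performance guarantees for spectral initialization in rotation averaging and pose-graph SLAM. arXiv:2201.03773.
6. A. Eriksson, C. Olsson, F. Kahl, T.-J. Chin. Rotation averaging and strong duality. *CVPR*, 2018.
7. H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93, 1959.
8. S. Hildebrandt, H. Kaul, K.-O. Widman. An existence theorem for harmonic mappings of Riemannian manifolds. *Acta Math.* 138, 1977.
9. S. Ling. Improved performance guarantees for orthogonal group synchronization via generalized power method. arXiv:2012.00470.
10. A. D. McRae, N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. arXiv:2307.02941.
11. D. M. Rosen, L. Carlone, A. S. Bandeira, J. J. Leonard. A certifiably correct algorithm for synchronization over the special Euclidean group. arXiv:1611.00128.
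12. D. M. Rosen, L. Carlone, A. S. Bandeira, J. J. Leonard. SE-Sync: a certifiably correct algorithm for synchronization over the special Euclidean group. *Int. J. Robot. Res.* 38, 2019.
13. G. Stampacchia. Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier* 15, 1965.
14. Y. Tian, K. Khosoussi, D. M. Rosen, J. P. How. Distributed certifiably correct pose-graph optimization. arXiv:1911.03721.
15. Y. Zhong, N. Boumal. Near-optimal bounds for phase synchronization. *SIAM J. Optim.* 28, 2018.
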